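# Accelerated Zeroth-Order Convex Optimization Through Unknown Scalar Codebooks of Bounded Gap Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized model can be trained by editing its integer codes and reading off losses, without consulting the weights that the codes represent. The compander-aligned method CAQ-ZO of Shu and Zhu works this way. We determine what this costs for convex losses with exact evaluations. Each of $d$ weights has its own unknown increasing table of $N+1$ levels. All gaps lie in $[\Delta/\Lambda,\Delta]$ for a fixed $\Lambda$ and are otherwise arbitrary. Write $D=N\Delta\sqrt d$.

For $L$-smooth losses, acceleration does not need the table. A deterministic method reaches error $\varepsilon$ with $\tilde O(d\sqrt{LD^2/\varepsilon})$ on-grid queries, for every $\varepsilon$ above a floor of $\tilde O(LD^2/N)$. In high dimension both bounds are optimal up to logarithms. The query count is optimal among deterministic methods. The floor is optimal among code-only methods with subexponentially many queries, when $\Lambda>1$ and the number of levels is even.

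For $G$-Lipschitz losses, such methods have worst-case error $\Omega\big(\frac{\Lambda-1}{\Lambda+1}GD\big)$ at every bit width, and this order is attained on sufficiently fine tables. The same obstruction stalls CAQ-ZO on a fixed floating-point grid at every mantissa length.

## 1 Introduction

Zeroth-order (ZO) training uses only forward evaluations [1], so it can act directly on quantized parameters [2]. Shu and Zhu [3] propose that, for a nonuniform quantizer $\phi^{-1}\circ U\circ\phi$, both queries and updates be formed on the uniform grid of $U$. Points of that grid are the integer codes, and their iteration uses $\phi^{-1}$ only to realize the model. Their guarantee concerns stationarity and assumes that $F\circ\phi^{-1}$ is smooth. As they note, table formats such as NF4 lie outside this class. This leaves a basic question: how much optimization power is lost by working with codes instead of weights? The same question arises when the levels realized by a device differ from their nominal values.

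Convex losses make the question precise. With access to weights, a smooth convex loss can be minimized with $O(d\sqrt{LD^2/\varepsilon})$ evaluations [4]. The methods that achieve this extrapolate along straight lines. An unknown table hides those lines, and the loss as a function of the codes is neither convex nor smooth: its slope can change by a factor $\Lambda$ at every level. Coordinate minimization is unaffected by increasing relabelings of the coordinates, but its guarantee is the unaccelerated $O(dLD^2/\varepsilon)$ [5]. Inspecting all $dN$ table entries would already exceed the accelerated budget.

We recover acceleration through two observations. First, the loss can serve as a ruler. Along a coordinate line, an observed increment is an unknown gap multiplied by a slope, and convexity makes that slope monotone. Measuring length in increments therefore replaces an arbitrary distortion by one of logarithmic total variation. Second, the remaining distortion need not be identified. The vector field that points to the minimizer has small total variation in the new units. It can be learned online, and following the learned field takes the place of extrapolation.

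**Contributions.** For fixed $\Lambda$ we prove the following.

1. The method SCA-ZO attains the accelerated rate for every smooth convex loss and every table with gap ratio at most $\Lambda$, down to error $\tilde O(LD^2/N)$ (Theorem 3). It needs no smooth compander, and the minimizer may lie on the boundary of the range.
2. In high dimension, the rate is optimal up to logarithms for deterministic methods (Theorem 4). So is the floor for code-only methods with subexponential budgets, when $\Lambda>1$ and $N$ is odd (Theorem 1).
3. For nonsmooth convex losses, working with codes creates an error that additional bits do not remove (Theorem 1). Its order is tight on sufficiently fine tables (Theorem 5), and CAQ-ZO incurs it on an explicit floating-point instance (Corollary 2).

These are query-complexity results for exact losses and scalar tables. SCA-ZO stores real-valued state, and we make no claim about memory or about performance at four bits.

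## 2 Preliminaries

### 2.1 Problem Setup

An *$(N,\Delta,\Lambda)$-table* assigns to each coordinate $i\le d$ levels $c_i(0)<\dots<c_i(N)$ with gaps
$$\delta_i(j)=c_i(j+1)-c_i(j)\in[\Delta/\Lambda,\Delta].$$
The index $j\in\{0,\dots,N-1\}$ is a *cell*. A $b$-bit table has $N=2^b-1$. A *code* $k\in\{0,\dots,N\}^d$ represents the weights $c(k)=(c_i(k_i))_i$.

The loss $F$ is convex on the box $\mathcal X=\prod_i[c_i(0),c_i(N)]$, where it attains its minimum $F_\star$ at $x^\star$. Norms are Euclidean, and $L$-smooth means that $\nabla F$ is $L$-Lipschitz on $\mathcal X$. Put
$$D=N\Delta\sqrt d,\qquad \beta=\frac{\Lambda-1}{\Lambda+1}.$$
The diameter of $\mathcal X$ lies between $D/\Lambda$ and $D$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants. The notation $\tilde O(\cdot)$ also hides logarithms and powers of $\Lambda$.

### 2.2 Code-Only Methods

A *code-only method* knows $d,N,\Delta,\Lambda$ and the smoothness or Lipschitz constant. It adaptively queries
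$$H(k)=F(c(k))$$
at integer codes and returns a code $\hat k$. Its *error* is $H(\hat k)-F_\star$. It never sees the levels.

### 2.3 Increments and Slopes

Extend each $c_i$ to $[0,N]$ by linear interpolation. A *real code* $z\in[0,N]^d$ has the *cell vector* $k$ with $k_i=\min(\lfloor z_i\rfloor,N-1)$.

On the $i$th coordinate line through a code $k$, the *increment* $o_i(j)$ is the change in $H$ when the $i$th code goes from $j$ to $j+1$. The *slope* is $p_i(j)=o_i(j)/\delta_i(j)$. Increments are observable, whereas slopes are not. We estimate the loss at a real code $z$ with cell vector $k$ by
$$\hat H(z)=H(k)+\sum_i(z_i-k_i)\,o_i(k_i),$$
which costs $d+1$ queries.

## 3 Code-Only Queries Can Miss a Descent Direction

Suppose a table has wide gaps on one side of its center and narrow gaps on the other. A loss can then look symmetric in the codes while being tilted in the weights. In high dimension these tilts can combine into a descent direction that almost no query detects.

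**Theorem 1 (Error Floors for Code-Only Methods).** *Fix $d,N,\Delta$ and $\Lambda>1$. Consider a randomized code-only method that makes at most $Q$ queries.*

*(a) There are an $(N,\Delta,\Lambda)$-table and a convex $G$-Lipschitz loss on which its error is at least $\beta GD/8$, with probability at least $1-(Q+1)e^{-\beta^2d/8}$.*

*(b) If $N$ is odd, there are an $(N,\Delta,\Lambda)$-table and a convex $L$-smooth loss on which its error is at least $\beta LD^2/(64N)$, with probability at least $1-(Q+1)e^{-\beta^2d/72}$.*

*In both cases some code has error zero.*

The last sentence shows that neither floor is a representation error. For a fixed range, the floor in (a) does not decrease with the bit width.

The proof (Appendix B.1) uses only one scalar table and its mirror image. It therefore also applies to a known table if the method ignores orientation. Call a method *reflection-equivariant* if reversing the code order in any set of coordinates reverses the law of its output in the same way. CAQ-ZO has this property when started at the central code with symmetric tie-breaking and clipping, for any step size and any number of directions.

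**Corollary 2 (Floating-Point Grids).** *Let every coordinate range over the binary floating-point numbers in $[1/2,2]$, with any fixed mantissa length. There is a convex $G$-Lipschitz loss, minimized at $(2,\dots,2)$, on which every reflection-equivariant method with at most $Q$ queries has error at least $G\sqrt d/8$, with probability at least $1-(Q+1)e^{-d/72}$.*

A method that uses the table can restrict itself to an equally spaced subset of these levels. By Theorem 5 below, its error then tends to zero as the mantissa grows, at polynomial cost. On this instance, treating all code steps as equal is what causes the floor.

## 4 SCA-ZO: Self-Calibrating Acceleration

We describe the method on a table with $n$ cells, in units where $L=\Delta=1$, and assume $n\ge\max(32,\Lambda^2)$. Appendix B.6 reduces the general case to this one. The parameters are
$$\ell=\log_2(2n\Lambda),\qquad m=1+\lceil\log_2 n\rceil,\qquad q=\lceil\sqrt n\,\rceil,$$
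$$B=60\Lambda\ell^2q,\qquad T=\lceil320\Lambda^2B\rceil,\qquad \eta=\frac1{m\Lambda^3}.$$
Let $\sigma$ be the power of two in $\big(\frac1{4q\Lambda},\frac1{2q\Lambda}\big]$. Note that $m\le2\ell$, $\Lambda\le q$ and $4q\le n\le q^2$.

**Rulers.** Each coordinate keeps a positive surrogate $\lambda_i(j)$ for its gaps, initially equal to $1$. The unknown distortion is $a_i(j)=\lambda_i(j)/\delta_i(j)$, which initially lies in $[1,\Lambda]$. An increment is *significant* if its magnitude exceeds $\Lambda^{-2}$. Write $\mathrm{TV}(a)=\sum_j|a(j+1)-a(j)|$.

**Lemma 1 (The Loss as a Ruler).** *Suppose one line in coordinate $i$ has a significant positive increment at cell $j^+$, and another has a significant negative increment at a cell $j^-\ge j^+$. Then $O(\ell^2)$ queries determine a surrogate $\lambda_i$ with*
$$1\le a_i\le2\Lambda,\qquad \mathrm{TV}(a_i)\le24\Lambda\ell.$$
*Afterwards each prefix sum of $\lambda_i$ costs one query.*

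Until such a pair appears, the sign of a significant increment is determined by its location. The analysis shows that no ruler is needed in that case.

**Learned field.** Let $\chi(j)$ be the indicator vector of the $m$ dyadic subintervals of $\{0,\dots,2^{m-1}-1\}$ that contain $j$. Each coordinate keeps a vector $w_i$ with $\|w_i\|\le q/\sqrt m$ and defines
$$v_i(j)=\langle w_i,\chi(j)\rangle,\qquad\text{so that } |v_i(j)|\le q.$$
The $q$ cells nearest each end of the table are *edge cells*, and the next $q$ on each side are *buffer cells*. Put $\bar v_i(j)=0$ on edge cells, and on buffer cells where $-v_i(j)$ points toward the nearer end. Elsewhere put $\bar v_i(j)=v_i(j)$.

**Flow.** The flow $z(s)$ from a real code $z$ moves each coordinate separately, starting in the cell given by the cell vector. In cell $j$ the coordinate has code velocity $-\bar v_i(j)/\lambda_i(j)$. At the end of a cell it continues if the velocity in the next cell has the same strict sign. Otherwise it stops for good.

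**Algorithm 1: one phase of SCA-ZO.**

The input is a real code $z$ and a bound $E\ge F(c(z))-F_\star$. Set $A=E/(8B)$, $w_i=0$ and $\lambda_i\equiv1$. Repeat the following round until $T$ probes have been made.

1. **Coast.** Let $h(s)=\hat H(z(s))+As$. If $h(1)<h(0)$, set $z\leftarrow z(1)$ and begin the next round.
2. **Search.** Otherwise bisect to find $s\in\sigma\mathbb Z\cap[0,1)$ with $h(s)\le h(0)\le h(s+\sigma)$. The point $z(s)$ is the *probe*. Let $k$ be its cell vector.
3. **Measure.** On each line through $k$, choose $j_i$ to minimize $o_i(j)\bar v_i(j)/\lambda_i(j)$ over the cells with $|j-k_i|\le1$. Put $o_i=o_i(j_i)$ and $g_i=o_i/\lambda_i(j_i)$.
4. **Descend.** Set $z_i\leftarrow z_i(s)-\alpha_io_i$, clipped to $[0,n]$. Here $\alpha_i=1$ if $o_i\,(z_i(s)-n/2)>0$, and $\alpha_i=\Lambda^{-2}$ otherwise.
5. **Learn.** Put $\tilde g_i=0$ if $j_i$ is an edge cell or $g_iv_i(j_i)>g_i\bar v_i(j_i)$, and $\tilde g_i=g_i$ otherwise. Replace $w_i$ by the projection of $w_i+\eta\tilde g_i\chi(j_i)$ onto the ball of radius $q/\sqrt m$.
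6. **Calibrate.** The first time in the phase that the selected increments of coordinate $i$ contain a pair as in Lemma 1, install that ruler and reset $w_i=0$.

Return the probe with the smallest $\hat H$.

The full method starts at a suitable corner of the box, runs phases while halving $E$, and rounds the result. The buffers and the unequal step sizes handle the boundary. There the flow only moves inward, and inward gradient steps outweigh outward ones despite the unknown gaps.

## 5 Theoretical Guarantees and Comparisons

**Theorem 3 (Acceleration Without the Table).** *Let $F$ be convex and $L$-smooth on the box of any $(N,\Delta,\Lambda)$-table. For every integer $1\le n\le N$, with $\ell=\log_2(2n\Lambda)$, a deterministic code-only method makes at most*
$$C\Lambda^3\ell^5\,d\sqrt n$$
*queries and returns a code with error at most*
$$C\Lambda^2\ell^2\,\frac{LD^2}{n}.$$

Choosing $n$ of order $LD^2/\varepsilon$, up to logarithms and powers of $\Lambda$, gives the query count $\tilde O(d\sqrt{LD^2/\varepsilon})$. Choosing $n=N$ gives error $\tilde O(LD^2/N)$ from $\tilde O(d\sqrt N)$ queries, although the table has $dN$ unknown gaps. For fixed $\Lambda>1$ and odd $N$, this error is within $O(\log^2(2N))$ of Theorem 1(b). The logarithms do not involve $d$, so the bit width sufficient for a given relative error $\varepsilon/(LD^2)$ is independent of the dimension.

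The next result shows that knowing the table would not improve the deterministic rate. Its proof adapts the construction of Wu et al. [6] from the ball to the cube.

**Theorem 4 (The Rate Is Optimal).** *Let $M\ge1$ be an integer and $d\ge CM^3\log^2(2d)$. On a known uniform table, every deterministic method with fewer than $M\lfloor d/4\rfloor$ queries has error at least $LD^2/(CM^2\log(2d))$ on some convex $L$-smooth loss.*

For nonsmooth losses, the floor in Theorem 1(a) has the correct order.

**Theorem 5 (The Nonsmooth Floor Is Attained).** *There is a universal polynomial $P$ with the following property. For $\epsilon\in(0,1)$ and $N\ge P(d/\epsilon)$, a randomized code-only method makes at most $P(d/\epsilon)$ queries and has error at most $(\beta+\epsilon)GD$ with probability at least $2/3$, on every $(N,\Delta,\Lambda)$-table and every convex $G$-Lipschitz loss.*

Thus, for tables of bounded gap ratio, the smoothness of the loss in the weights decides the cost of working with codes. With a smooth loss, arbitrarily irregular gaps cost only logarithms and powers of $\Lambda$ in the rate. With a nonsmooth loss, one change of gap size per coordinate can cause constant relative error.

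## 6 Conclusion

Accelerated smooth convex optimization is possible from integer codes and loss values alone, for scalar tables of bounded gap ratio. Convexity supplies a rough ruler, and online learning absorbs the distortion that remains. Without smoothness, a method needs information about the gaps to go below error of order $\beta GD$ at subexponential cost. We do not know whether the polynomial dependence on $\Lambda$ in Theorem 3 is necessary. Noisy evaluations, vector codebooks and low-memory implementations are not covered.

## Appendix A. Related Work

Shu and Zhu [3] treat stochastic nonconvex losses under a smooth compander and without clipping. Our setting is narrower in the loss and broader in the table. Corollary 2 concerns a nonsmooth loss and does not contradict their theorem. When the table is known, finite differences give approximate gradients, and accelerated methods for that oracle are classical [10].

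A convex function seen through an unknown invertible map is called hidden convex. Fatkhullin, He and Hu [7] obtain $\tilde O(1/\varepsilon)$ gradient complexity in the noiseless case when the composite function is smooth, and $\tilde O(\varepsilon^{-3})$ stochastic complexity when it is weakly convex. Online versions appear in [8, 9]. These results need regularity of the composite or of the map. Theorem 3 uses the coordinatewise structure instead and reaches the exponent $1/2$. Work on comparison oracles [11, 12] obtains acceleration under an unknown monotone distortion of the output, while retaining the linear structure of the input.

Several of our tools are borrowed. Charging an online learner's stability term to the progress of a gradient step is the linear-coupling view of acceleration [13]. Bisection as a substitute for convexity along the momentum path follows [14]. Step 5 is projected online gradient ascent [15], with forbidden predictions treated in the spirit of [16]. The dyadic features are those of the binary-tree mechanism [17]. Hiding a random direction behind a symmetric function is a standard lower-bound technique; see [18]. To our knowledge, the ruler of Lemma 1, its combination with a learned field, and the mirrored-table instance are new.

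## Appendix B. Proof Details

### B.1 Proofs of Theorem 1 and Corollary 2

Rescaling weights and losses preserves the claims, so take $\Delta=1+\beta$. Write $\zeta_i=k_i-N/2$. For a sign vector $\xi\in\{\pm1\}^d$, use the table
$$c_i(k_i)=\zeta_i+\beta\xi_i|\zeta_i|.$$
Its gaps lie in $[1-\beta,1+\beta]=[\Delta/\Lambda,\Delta]$. The nonnegative convex function
$$\tau_i(x)=\frac{|x|-\beta\xi_ix}{1-\beta^2}$$
satisfies $\tau_i(c_i(k_i))=|\zeta_i|$.

For (a), let $f(t)=t$. For (b), let $f(t)=t^2$ on $[0,\frac12]$ and $f(t)=t-\frac14$ beyond. In both cases $f'(|\zeta_i|)=1$ at every code, because $|\zeta_i|\ge\frac12$ when $N$ is odd. With $\gamma=\frac{\beta}{2(1-\beta^2)}$ and $\bar t=(1+\beta)N/2$, define
$$W_\xi(x)=\sum_if(\tau_i(x_i)),\qquad F_\xi(x)=\min_{0\le t\le\bar t}\big[W_\xi(x-t\xi)-\gamma dt\big].$$

Both functions are convex on $\mathbb R^d$. In case (a), $W_\xi$ is Lipschitz with $G=\sqrt d/(1-\beta)$. In case (b), it is smooth with $L=2/(1-\beta)^2$. The function $F_\xi$ is the infimal convolution of $W_\xi$ with a convex function, so it inherits these constants. Since $W_\xi\ge0=W_\xi(0)$, the codeword $\bar t\xi$ minimizes $F_\xi$, and
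$$F_\star=-\gamma d\bar t=-\frac{\beta dN}{4(1-\beta)}.$$

Fix a code $k$, and let $x=c(k)$ and $s_i=\operatorname{sgn}\zeta_i$. The vector $(s-\beta\xi)/(1-\beta^2)$ is a subgradient of $W_\xi$ at $x$. Hence
$$W_\xi(x-t\xi)-\gamma dt\ \ge\ W_\xi(x)+t\,\frac{\beta d/2-\langle s,\xi\rangle}{1-\beta^2}.$$
If $\langle s,\xi\rangle\le\beta d/2$, the minimum is attained at $t=0$. Then $H(k)=\sum_if(|\zeta_i|)$, which is nonnegative and independent of $\xi$. For uniform $\xi$, Hoeffding's inequality shows that this condition fails with probability at most $e^{-\beta^2d/8}$.

Fix the random seed of the method and run it against the answers $\sum_if(|\zeta_i|)$. This produces at most $Q+1$ codes, including the output, that do not depend on $\xi$. With probability at least $1-(Q+1)e^{-\beta^2d/8}$, the true run is identical and has error at least $|F_\star|$. By averaging, one fixed $\xi$ satisfies the same probability bound over the seed.

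Since $D=(1+\beta)N\sqrt d$, in case (a) we have $|F_\star|=\beta GD/(4(1+\beta))\ge\beta GD/8$. In case (b),
$$|F_\star|=\frac{\beta(1-\beta)}{8(1+\beta)^2}\cdot\frac{LD^2}{N}.$$
Apply this with $\beta'=\min(\beta,1/3)\ge\beta/3$ in place of $\beta$. The coefficient is then at least $3\beta'/64\ge\beta/64$, which proves (b).

For the corollary, the floating-point numbers in $[1/2,2]$ have equally many cells on each side of $1$, with gap ratio $2$. Up to translation and scale they form the table above with $\beta=1/3$ and $\xi=\mathbf 1$. The oracle for $\xi$ is the oracle for $\mathbf 1$ with the code order reversed wherever $\xi_i=-1$. An equivariant method therefore has the same error law for every $\xi$, and the bound holds for $\xi=\mathbf 1$. Finally, $|F_\star|=\beta G\operatorname{diam}(\mathcal X)/4=G\sqrt d/8$. ∎

### B.2 Proof of Lemma 1

From here through B.5 we use the units and parameters of Section 4. In particular, $|o|\le|p|\le\Lambda|o|$ for an increment $o$ and its slope $p$.

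Scan the cells $j\ge j^+$ upward using the first line, and the cells $j<j^+$ downward using the second. In each scan, convexity makes $|p(j)|$ nondecreasing and larger than $\Lambda^{-2}$. By smoothness it grows by at most $n$. Thus the magnitude of any increment in a scan is at most $\Lambda(1+n\Lambda^2)\le2n\Lambda^3$ times that of the first.

Cut each scan into pieces. If a piece starts at $j_0$, find by bisection a cell $j_1$ at or after $j_0$ such that $|o(j_1)|<2|o(j_0)|$, and such that either $j_1$ is the last cell or the next increment has magnitude at least $2|o(j_0)|$. Bisection finds such a crossing even though $|o|$ need not be monotone. End the piece at $j_1$, and on it set
$$\lambda(j)=|o(j)|/|o(j_0)|.$$
Then $a(j)=|p(j)|/|o(j_0)|$ is monotone on the piece. It lies in $[1,2\Lambda]$ because
$$|o(j_0)|\le|p(j_0)|\le|p(j)|\le|p(j_1)|\le\Lambda|o(j_1)|<2\Lambda|o(j_0)|.$$

The first increment at least doubles in magnitude from one piece to the next. Each scan therefore has at most $1+\log_2(2n\Lambda^3)\le3\ell$ pieces. Each piece and each junction contributes at most $2\Lambda$ to the variation, giving $\mathrm{TV}(a)\le24\Lambda\ell$.

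Finding a piece takes $O(\ell)$ queries. Within a piece, sums of $\lambda$ telescope. Once the values at the ends of the pieces are stored, a prefix sum costs one query. ∎

### B.3 One Round

Let $z$ be a real code with cell vector $k$. Both $F(c(z))$ and $\hat H(z)$ exceed $F(c(k))+\langle\nabla F(c(k)),c(z)-c(k)\rangle$ by an amount in $[0,d/2]$. Therefore
$$|\hat H(z)-F(c(z))|\le d/2.\tag{1}$$
A slope is an average of a partial derivative over a cell. So for any cells with $|j_i-k_i|\le1$,
$$|p_i(j_i)-\partial_iF(c(k))|\le2,\qquad \big\|(p_i(j_i))_i-\nabla F(c(z))\big\|\le3\sqrt d.\tag{2}$$

**Lemma 2 (The Field Gains Little at a Probe).** *In every round with a probe,*
$$\sum_ig_i\bar v_i(j_i)\le A+8\Lambda qd.$$

*Proof.* Write $x(s)=c(z(s))$ and $\omega=(x(s)-x(s+\sigma))/\sigma$. A coordinate moving in cell $j$ has weight velocity $-\bar v_i(j)/a_i(j)$, of magnitude at most $q$. Its code speed is at most $q\Lambda$. During $[s,s+\sigma]$ it moves at most half a code unit, so it touches only cells with $|j-k_i|\le1$.

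A stopped coordinate touches a cell of velocity zero or two cells with opposite velocities. Hence, in all cases, $\omega_i$ is a convex combination of the numbers $\bar v_i(j)/a_i(j)$ with $|j-k_i|\le1$. Step 3 minimizes $p_i(j)\bar v_i(j)/a_i(j)$ over these cells, so (2) gives
$$g_i\bar v_i(j_i)\le\partial_iF(c(k))\,\omega_i+2q.$$

By convexity, Step 2 and (1),
$$\langle\nabla F(x(s+\sigma)),\omega\rangle\le\frac{F(x(s))-F(x(s+\sigma))}{\sigma}\le A+\frac d\sigma\le A+4\Lambda qd.$$
We have $\|x(s+\sigma)-c(k)\|\le2\sqrt d$ and $\|\omega\|\le q\sqrt d$. Moving the gradient to $c(k)$ therefore costs at most $2qd$. Summing over $i$ proves the claim. ∎

Now let $x$ be the weight vector at the probe and $x^+$ the weight vector after Step 4. Put
$$p_i=p_i(j_i),\qquad e_i=x_i-x_i^+,\qquad \pi_i=p_ie_i.$$
Let $\vartheta_i\in[0,1]$ be the fraction of the code step that survives clipping, with $\vartheta_i=1$ if there is none. Put $\hat p_i=\vartheta_ip_i$. The gap bounds give
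$$\alpha_i|\hat p_i|/\Lambda^2\le|e_i|\le\alpha_i|\hat p_i|,\qquad \pi_i\ge\max\big(e_i^2,\ \hat p_i^2/\Lambda^4\big).\tag{3}$$
By smoothness, (2) and (3),
$$F(x^+)\le F(x)-\sum_i\pi_i+3\sqrt d\,\|e\|+\tfrac12\|e\|^2\le F(x)-\tfrac14\sum_i\pi_i+9d.\tag{4}$$

Call coordinate $i$ *inner* at this probe if $q-1\le z_i(s)\le n-q+1$. If it is not inner, then $j_i$ is an edge cell. If it is inner and its step is clipped, then $|e_i|\ge q/(2\Lambda)$. Inner coordinates therefore satisfy
$$\pi_i\ge\min\Big(\frac{p_i^2}{\Lambda^4},\frac{q|p_i|}{2\Lambda}\Big),\quad\text{and hence}\quad |p_i|\le\Lambda^2\Big(\frac{2\pi_i}{\theta}+\theta\Big)\ \text{ for }0<\theta\le q.\tag{5}$$

### B.4 One Coordinate

Fix a coordinate and drop its index. Sums over $t$ run over the $T$ probes of a phase.

Let $x^\circ$ be the point of $[c(2q),c(n-2q)]$ nearest to $x^\star$, so that $|x^\circ-x^\star|\le2q$. Let $\varphi$ equal $1$ on this interval, equal $0$ outside $[c(q),c(n-q)]$, and interpolate linearly in between. Define
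$$u(x)=\varphi(x)(x-x^\circ),\qquad \Phi(x)=\int_{x^\circ}^x(1-\varphi(y))(y-x^\circ)\,dy.$$
The function $\varphi$ is $\Lambda/q$-Lipschitz, so $u$ and $\Phi'$ are $2\Lambda q$-Lipschitz. Also $0\le\Phi\le2qn$.

Let $u_j$ be the value of $u$ at the midpoint of cell $j$. This sequence is bounded by $n$ in magnitude and has variation at most $3n$. It vanishes on edge cells, and $-u_j$ points inward on buffer cells.

**Lemma 3 (Removing the Boundary).**
$$\sum_tp_t(x_t-x^\star)\le\sum_tp_tu_{j_t}+13\Lambda^3q\sum_t\pi_t+5\Lambda^3qT+2\Lambda^2q^3.$$

*Proof.* At each probe, write
$$p(x-x^\star)=(p-\hat p)(x-x^\star)+\hat p\,(x^\circ-x^\star)+\hat p\,u(x)+\hat p\,\Phi'(x).$$

The first term vanishes unless the step is clipped. In that case $p(x^+-x^\star)\le0$, so the term is at most $\pi$.

By (3), the second term is at most $2q\Lambda^2\sqrt\pi\le\Lambda^2q(\pi+1)$.

For the third term, $u(x)=u_j=0$ if the coordinate is not inner. Suppose it is inner. The quantity $|p-\hat p|\,|u(x)|$ is zero without clipping, and is at most $n|p|\le2\Lambda q\pi$ with clipping. Moreover $|u(x)-u_j|\le4\Lambda q$. Using (5) with $\theta=1$,
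$$\hat p\,u(x)\le p\,u_j+2\Lambda q\pi+4\Lambda^3q(2\pi+1).$$

For the fourth term, $\Phi'(x)$ has the sign of $z(s)-n/2$ whenever it is nonzero. If $p\Phi'(x)>0$, then $\alpha=1$ and $|\hat p|\le\Lambda^2|e|$. If $p\Phi'(x)<0$, then $\alpha=\Lambda^{-2}$ and $|\hat p|\ge\Lambda^2|e|$. In all cases,
$$\hat p\,\Phi'(x)\le\Lambda^2e\,\Phi'(x)\le\Lambda^2\big(\Phi(x)-\Phi(x^+)\big)+\Lambda^3q\,\pi.$$
The flow never increases $\Phi$, since it can only move inward where $\Phi'\ne0$. The differences $\Phi(x)-\Phi(x^+)$ therefore sum to at most $2qn\le2q^3$. Adding the four bounds proves the lemma. ∎

**Lemma 4 (Learning the Field).** *Let $\bar v_t$ be the value of $\bar v(j_t)$ used at probe $t$. Then*
$$\sum_tp_tu_{j_t}\le B\sum_tg_t\bar v_t+(4\Lambda B+2\Lambda^3q)\sum_t\pi_t+nT+\Lambda^3q^2(B+q).$$

*Proof.* Split the probes into two runs. The first ends with the probe that triggers calibration, or with the phase if there is no such probe. The second run may be empty. For each run we choose a comparison field $U$, using $p_t=a(j_t)g_t$.

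*Second run.* Take $U(j)=a(j)u_j$. Then $p_tu_{j_t}=g_tU(j_t)$. By Lemma 1,
$$\mathrm{TV}(U)\le n\cdot24\Lambda\ell+2\Lambda\cdot3n\le30\Lambda\ell n.$$

*First run.* Exclude the triggering probe for the moment. There is a threshold $j^\dagger$ such that all selected significant positive increments occur at cells $j\ge j^\dagger$, and all significant negative ones at cells $j<j^\dagger$. Take
$$U(j)=\begin{cases}\max(u_j,\Lambda u_j),&j\ge j^\dagger,\\ \min(u_j,\Lambda u_j),&j<j^\dagger.\end{cases}$$
Then $\mathrm{TV}(U)\le4\Lambda n$. Since $1\le a\le\Lambda$ in this run, we have $p_tu_{j_t}\le g_tU(j_t)$ at these significant increments.

At any other probe of the run, the two sides differ by at most $\Lambda|p_t||u_{j_t}|$. For an insignificant increment this is at most $n$. At the triggering probe it is zero if $j_t$ is an edge cell. Otherwise (5) with $\theta=q$ bounds it by $2\Lambda^3q\pi_t+\Lambda^3q^3$.

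*Skipped updates.* Both fields have the sign of $u_j$. If Step 5 suppresses $g_t$, there are two possibilities. Either $j_t$ is an edge cell and $U(j_t)=0$, or it is a buffer cell at which $-g_t$ points outward. In both cases $g_tU(j_t)\le0$. Thus $g_tU(j_t)\le\tilde g_tU(j_t)$ at every probe, and
$$\sum_tp_tu_{j_t}\le\sum_t\tilde g_tU(j_t)+nT+2\Lambda^3q\sum_t\pi_t+\Lambda^3q^3.\tag{6}$$
A suppressed update also has $\bar v_t=0$. So $\tilde g_t\langle w_t,\chi(j_t)\rangle\le g_t\bar v_t$ at every probe.

*Representation.* A suffix of $\{0,\dots,2^{m-1}-1\}$ is a disjoint union of at most $m$ dyadic intervals. Since $U(0)=0$, expanding $U$ in suffix indicators gives $U(j)=B\langle w^*,\chi(j)\rangle$ with
$$\|w^*\|\le\frac{\sqrt m\,\mathrm{TV}(U)}{B}\le\frac{\sqrt m\,n}{2\ell q}\le\frac q{\sqrt m}.$$
So $w^*$ lies in the learner's ball.

*Regret.* Let $G_t=\tilde g_t\chi(j_t)$, and let $w_{t+1}$ be the result of Step 5 before any reset. The projection inequality gives
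$$\langle G_t,w^*-w_t\rangle\le\frac{\|w^*-w_t\|^2-\|w^*-w_{t+1}\|^2}{2\eta}+\langle G_t,w_{t+1}-w_t\rangle.$$
The last term is at most $\min(\eta m\tilde g_t^2,\,2q|\tilde g_t|)$. We have $|\tilde g_t|\le|p_t|$, and $\tilde g_t=0$ unless the coordinate is inner. By (5), the last term is therefore at most $4\Lambda\pi_t$.

Each run starts from $w=0$, so its telescoping terms sum to at most $\Lambda^3q^2/2$. Over both runs,
$$\frac1B\sum_t\tilde g_tU(j_t)\le\sum_tg_t\bar v_t+\Lambda^3q^2+4\Lambda\sum_t\pi_t.$$
Substituting into (6) proves the lemma. ∎

### B.5 One Phase

**Lemma 5 (Halving the Gap).** *If $E\ge E_{\min}:=4000\Lambda qBd$, then Algorithm 1 ends within $T+32B$ rounds and returns a real code $z$ with $F(c(z))-F_\star\le E/2$.*

*Proof.* Since $\Lambda\le q$, the hypothesis gives $A\ge2d$ and $10Td\le E$.

By (1), a coasting round lowers $F$ by at least $A-d\ge A/2$. In a round with a probe, the flow raises $F$ by at most $d$. By (4), the whole round then raises $F$ by at most $10d-\frac14\sum_i\pi_i$. The total decrease of $F$ cannot exceed $E$. Thus, throughout the phase,
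$$\tfrac14\sum_{t,i}\pi_{t,i}+\tfrac A2\cdot\#\{\text{coasting rounds}\}\le E+10Td\le2E.$$
There are therefore at most $4E/A=32B$ coasting rounds, and $\sum_{t,i}\pi_{t,i}\le8E$.

Combine Lemmas 3 and 4, using $B\ge60\Lambda q$ and $\Lambda\le q$. For each coordinate,
$$\sum_tp_t(x_t-x^\star)\le B\sum_tg_t\bar v_t+5\Lambda^2B\sum_t\pi_t+2\Lambda^3Bq^2+6\Lambda^2q^2T.$$
For the full vectors, convexity and (2) give $F(x_t)-F_\star\le\langle p_t,x_t-x^\star\rangle+3nd$. Sum over coordinates and apply Lemma 2:
$$\frac1T\sum_t\big(F(x_t)-F_\star\big)\le B(A+8\Lambda qd)+\frac{40\Lambda^2BE}{T}+\frac{2\Lambda^3Bq^2d}{T}+6\Lambda^2q^2d+3nd.$$
By (1), the returned probe has gap at most this average plus $d$. With the chosen $A$ and $T$, the result is at most $E/4+9\Lambda qBd\le E/2$. ∎

### B.6 Proof of Theorem 3

*Coarsening.* Keep only the levels with indices $\lfloor jN/n\rfloor$ for $0\le j\le n$. They form an $(n,\Delta',2\Lambda)$-table on the same box, with $\Delta'=\lceil N/n\rceil\Delta\le2N\Delta/n$. Rename $2\Lambda$ as $\Lambda$ and rescale so that $L=\Delta'=1$. It suffices to reach error $O(\Lambda^2\ell^2nd)$ in these units.

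*Initialization.* Measure the increments at the code $0$. Set $z_i=n$ if $o_i(0)<0$, and $z_i=0$ otherwise. The corner $c(z)$ minimizes $\langle p,\cdot\rangle$ on $\mathcal X$, where the slope vector $p$ satisfies $\|p-\nabla F(c(0))\|\le\sqrt d/2$. Smoothness and convexity give
$$F(c(z))-F_\star\le\langle\nabla F(c(0)),c(z)-x^\star\rangle+\frac{n^2d}2\le\frac{nd}2+\frac{n^2d}2\le n^2d.$$
If $n<\max(32,\Lambda^2)$, this corner already meets the required bound.

*Phases and rounding.* Otherwise start from $E=n^2d$. While $E\ge E_{\min}$, run a phase and halve $E$. By Lemma 5, after at most $\ell$ phases we have a real code $z$ with gap below $E_{\min}=O(\Lambda^2\ell^2nd)$.

Let $k$ be its cell vector. Output $\hat k_i=k_i+1$ if $o_i(k_i)<0$, and $\hat k_i=k_i$ otherwise. The slopes of these cells satisfy $\langle p,c(\hat k)-c(z)\rangle\le0$. By (2) and smoothness, rounding adds at most $3d+d/2$ to the loss.

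*Query count.* Measure the position of coordinate $i$ by the interpolated prefix sum of $\lambda_i$. In these units its velocity is $-\bar v_i$, a step function. The breakpoints lie among the four ends of the buffers and the ends of previously updated dyadic intervals. Each round creates at most $2m$ new breakpoints per coordinate. Their prefix sums cost one query each by Lemma 1 and are stored.

After the starting position is converted with $O(1)$ queries per coordinate, the flow in these units needs no further queries. Converting a position back to a code takes $O(\ell)$ queries per coordinate by bisection. One evaluation of $h$ therefore costs $O(d\ell)$ queries, and one round costs $O(d\ell^2)$. Calibration adds $O(d\ell^2)$ per phase.

There are at most $\ell$ phases of $O(\Lambda^3\ell^2\sqrt n)$ rounds each. The total is $O(\Lambda^3\ell^5d\sqrt n)$ queries. ∎

### B.7 Proof of Theorem 4

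We use the smoothed maximum and delayed choice of directions from [6]. We draw the directions at random so that a good comparison point lies in the cube.

Translate the box to $[-r,r]^d$, so that $D=2r\sqrt d$. Put
$$y=4\sqrt{M\log(2d)/d},\qquad t=r/y,\qquad \gamma=t/(10M).$$
For orthonormal vectors $u_1,\dots,u_M$, define
$$\psi(x)=\max_{j\le M}\big(\langle u_j,x\rangle-4\gamma j\big),\qquad F(x)=\min_{x'\in\mathbb R^d}\Big[\psi(x')+\frac{\|x'-x\|^2}{2\gamma}\Big].$$
The Moreau envelope $F$ is convex and $1/\gamma$-smooth, and $\psi-\gamma/2\le F\le\psi$. The minimizing $x'$ lies within distance $\gamma$ of $x$.

Suppose $\langle u_j,x\rangle=0$ and $|\langle u_l,x\rangle|\le\gamma$ for all $l>j$. Within distance $\gamma$ of $x$, term $j$ then dominates every later term. So $F(x)$ equals the envelope of the first $j$ terms. By orthonormality, this value depends only on $\langle u_1,x\rangle,\dots,\langle u_{j-1},x\rangle$.

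Count the output as a query, and divide the queries into $M$ consecutive blocks of size at most $d/4$. Answer block $j$ with the value just described. Then draw $u_j$ uniformly from the unit vectors orthogonal to that block and to $u_1,\dots,u_{j-1}$. This subspace has dimension at least $d/2$. Conditionally on the past,
$$\mathbb E\,e^{\langle u_j,x\rangle}\le e^{\|x\|^2/d}\quad\text{for every }x.$$

An earlier query $x$ thus violates $|\langle u_j,x\rangle|\le\gamma$ with probability at most $2e^{-\gamma^2/(4r^2)}$. Iterating the conditional bound shows that a given coordinate of $\sum_ju_j$ exceeds $y$ in magnitude with probability at most $2e^{-y^2d/(4M)}=2(2d)^{-4}$. Here $\gamma^2/r^2=d/(1600M^3\log(2d))$, and there are at most $d^3$ query–direction pairs. For $C$ large, some outcome has no violation of either kind.

For that outcome, all answers are values of $F$. The output has value at least $-4\gamma M-\gamma/2\ge-t/2$. The point $-t\sum_ju_j$ lies in the cube and has value at most $-t$. Run the construction with $F$ and all answers multiplied by $L\gamma$. The loss is then $L$-smooth, and the error is at least
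$$\frac{L\gamma t}{2}=\frac{LD^2}{1280M^2\log(2d)}.\qquad∎$$

### B.8 Proof of Theorem 5

Rescale the codes to $[0,1]^d$, and rescale weights and losses so that $N\Delta=1+\beta$ and $G=1$. Each $c_i$ now has slopes in $[1-\beta,1+\beta]$, and $D=(1+\beta)\sqrt d$. The function $F\circ c$ is $2$-Lipschitz. Querying the nearest code evaluates it to within $\sqrt d/N$.

Let $\rho=\epsilon/32$ and let $Y$ be uniform on $[-\rho,\rho]^d$. On $Z=[\rho,1-\rho]^d$, define
$$S(z)=\mathbb E\,F(c(z+Y)).$$
Each partial derivative of $S$ is the expected difference quotient between two opposite faces of the small cube. Hence $\nabla S$ is $2\sqrt d/\rho$-Lipschitz. For polynomially large $N$, Hoeffding's inequality shows that polynomially many queries estimate $\nabla S(z)$ to within $\epsilon/16$, with any prescribed inverse-polynomial failure probability.

Run Frank–Wolfe on $Z$ with these estimates, and stop when the estimated linear gap is at most $\epsilon\sqrt d/8$. Before stopping, the chosen direction has true directional derivative at most $-\epsilon\sqrt d/16$. A suitable fixed step therefore lowers $S$ by an inverse polynomial in $d/\epsilon$. The range of $S$ is at most $2\sqrt d$. With probability at least $2/3$, the method thus stops after polynomially many queries at a point $z$ with
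$$\langle\nabla S(z),z-z'\rangle\le\epsilon\sqrt d/4\quad\text{for all }z'\in Z.$$
Since $\|\nabla S\|\le2$, the same bound holds for all $z'\in[0,1]^d$ after adding $2\rho\sqrt d$.

Let $x=c(z)$ and $g=\nabla F(c(z+Y))$, which exists almost surely. Then $\nabla S(z)=\mathbb E[Jg]$ for a random diagonal matrix $J$ with $\|J-I\|\le\beta$. By convexity and the Lipschitz bound,
$$F(x)-F_\star\le\langle\mathbb Eg,x-x^\star\rangle+4\rho\sqrt d\le\langle\nabla S(z),x-x^\star\rangle+\beta D+4\rho\sqrt d.$$
The point $z'=z-(x-x^\star)/2$ lies coordinatewise between $z$ and $c^{-1}(x^\star)$, so it belongs to $[0,1]^d$. It follows that
$$F(x)-F_\star\le\beta D+\tfrac12\epsilon\sqrt d+8\rho\sqrt d=\beta D+\tfrac34\epsilon\sqrt d.$$
Rounding $z$ adds at most $\sqrt d/N\le\epsilon\sqrt d/4$. Since $\sqrt d\le D$, the error is at most $(\beta+\epsilon)D$. ∎
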